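# A SHORT PROOF OF THE VARIANCE AND BIAS EXPANSIONS FOR A TWO-DIMENSIONAL SMOOTHING SPLINE WITH A FREQUENCY CUTOFF

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The mean square error of a periodic smoothing spline in one variable can be found by Fourier analysis (WAHBA [8], RICE and ROSENBLATT [4]). The bias may be dominated by the boundary, with or without periodicity [4], [5]. ROSENBLATT [6] took up the same question in two variables. Our purpose is to give a short proof of his two theorems, after a necessary correction to the definition of the estimate.

Let $f(t,s)$ be real, continuous and of period one in each variable. At the $n^2$ points $z=(a/n,b/n)$, $0\le a,b<n$, one observes

$$x_z=f(z)+\varepsilon_z ,$$

where the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Given $\lambda=\lambda(n)>0$, an estimate $g$ is chosen to minimize

$$J(g)=\frac1{n^2}\sum_z|g(z)-x_z|^2+\frac{\lambda}{(2\pi)^2}\int_0^1\!\!\int_0^1|\nabla g|^2\,dt\,ds .\tag{1}$$

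In [6] the minimum is sought among all periodic functions. *That minimum does not exist unless all the observations are equal*, and the series $r_{jk}$ used there to express it diverges. Read literally, the theorems of [6] are therefore vacuous. The failure of a gradient penalty in two dimensions is well known; see GREEN and SILVERMAN [3] and GREEN, BALAKRISHNAN and TIBSHIRANI [2]. The latter also mention the standard remedy of minimizing over a finite-dimensional space.

We keep the criterion (1) and minimize it over trigonometric polynomials of degree at most $N=N(n)$ in each variable, where

$$\lfloor n/2\rfloor\le N\le\kappa n\tag{2}$$

and $\kappa$ is any constant. This is the estimate given by the solution of [6] when $r_{jk}$ is summed over the admitted frequencies. For every such $N$ we prove the variance theorem and the bias theorem of [6], under the hypotheses on $f$ and $\lambda$ made there. The remainder in the bias is smaller than the one stated in [6], and a normalizing factor is corrected. The closing remarks show that the variance theorem fails whenever $N/n$ is unbounded.

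The solution of (1) by residue classes of frequencies comes from [6] and its one-dimensional predecessors. The comparison of a lattice spline with a continuous filter goes back to COGBURN and DAVIS [1]. For the related grid and graph Laplacian smoothers, rates up to constant factors are given in [7] and [2]. I know of no proof of the expansions below other than the argument of [6].

The simplification comes from observing that aliasing only increases the smoothing parameter, from $\lambda$ to $\lambda+O(n^{-2})$ at the fundamental frequencies. The variance is then caught between two Riemann sums. For the bias, the single inequality (12) replaces the four-term error decomposition of [6] and the expansions that follow it. Only Parseval's relation, the Schwarz inequality and dominated convergence are needed.

## THE SMOOTHING SPLINE

Write $l=(j,k)\in\mathbb Z^2$ and $|l|^2=j^2+k^2$, and let $f_l=f_{jk}$ and $g_l$ denote Fourier coefficients. Congruences are modulo $n$. Put

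$$K=\{|j|,|k|\le N\},\qquad Q=\{-n/2<j,k\le n/2\}\subset K .$$

Each residue class has exactly one point in $Q$, and at most $M=(2\kappa+1)^2$ points in $K$. The letter $m$ always denotes a point of $Q$. Note that $|m|^2\le n^2/2$, while $|l|\ge n/2$ for $l\notin Q$.

The transform $y_l=n^{-2}\sum_zx_ze^{-2\pi i\,l\cdot z}$ depends only on the class of $l$, and has variance $\sigma^2/n^2$. By Parseval's relation,

$$J(g)=\sum_{m}\Big|\sum_{l\in K,\ l\equiv m}g_l-y_m\Big|^2+\lambda\sum_{l\in K}|l|^2|g_l|^2 .$$

This is strictly convex, so the minimizer is unique. It is real because $J(\bar g)=J(g)$. The normal equations are

$$\lambda|l|^2g_l=y_l-\sum_{l'\in K,\ l'\equiv l}g_{l'},\qquad l\in K .$$

Thus $|l|^2g_l$ is constant on each class within $K$. In the class of $0$ the constant is zero, so $g_0=y_0$ and the other coefficients of that class vanish. For $l=0$, and for $l\in K$ with $l\not\equiv0$, substitution gives

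$$g_l=c_ly_l,\qquad c_l=\frac1{1+(\lambda+\rho_l)|l|^2},\qquad \rho_l=\sum_{l'\in K,\ l'\equiv l,\ l'\ne l}|l'|^{-2}.\tag{3}$$

For all other $l$ we set $c_l=0$.

We compare $c_l$ with the filter that ignores aliasing. Let

$$w_l=\frac1{1+\lambda|l|^2},\qquad v_l=1-w_l=\lambda|l|^2w_l,\qquad\theta=\frac{4M}{n^2\lambda}.$$

Since $\rho_l\ge0$ and $\rho_m\le4M/n^2=\theta\lambda$,

$$0\le c_l\le w_l\quad(l\in\mathbb Z^2),\qquad c_m\ge\frac{w_m}{1+\theta}.\tag{4}$$

Also $w_m-c_m=\rho_m|m|^2w_mc_m$, and $c_l\le|m|^2c_m/|l|^2$ at every other point $l$ of the class of $m$. Hence

$$0\le w_m-c_m\le\theta v_m,\qquad c_l\le\theta v_m\quad(l\equiv m,\ l\ne m).\tag{5}$$

## THE RESULTS

Let $g$ be the estimate (3), with $N$ satisfying (2). Its expected integrated squared error is $V+B$, where

$$V=\int_0^1\!\!\int_0^1\operatorname{Var}g=\frac{\sigma^2}{n^2}\sum_lc_l^2,\qquad B=\int_0^1\!\!\int_0^1|Eg-f|^2=\sum_l|Eg_l-f_l|^2 .$$

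We begin with the variance.

**THEOREM 1.** *Assume (2), and let $\lambda\to0$ as $n\to\infty$. Then $V\to0$ if and only if $n^2\lambda\to\infty$, and in that case*

$$V\sim\frac{\sigma^2}{n^2\lambda}\int_{\mathbb R^2}\frac{d\xi}{(1+|\xi|^2)^2}=\frac{\pi\sigma^2}{n^2\lambda}.\tag{6}$$

*Proof.* By (3), each of the $n^2$ numbers $c_m$ is at least $(1+2M+n^2\lambda/2)^{-1}$. So $V\ge\sigma^2(1+2M+n^2\lambda/2)^{-2}$, and $V\to0$ forces $n^2\lambda\to\infty$.

Conversely, let $n^2\lambda\to\infty$, so that $\theta\to0$. By (4),

$$(1+\theta)^{-2}\,\lambda\sum_{m\in Q}w_m^2\ \le\ \frac{n^2\lambda V}{\sigma^2}\ \le\ \lambda\sum_{l\in\mathbb Z^2}w_l^2 .$$

Both outer sums are Riemann sums of mesh $h=\sqrt\lambda$ for the integral in (6). The left one covers a square about the origin of side $nh\to\infty$. The corresponding step functions, equal to $w_l^2$ on the cell centered at $hl$, are at most $4(1+|\xi|^2)^{-2}$ when $h\le1$. Dominated convergence gives (6). ∎

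For the bias, put $\langle j\rangle=\max(1,|j|)$ and consider the condition

$$|f_{jk}|\le C\langle j\rangle^{-p}\langle k\rangle^{-p}\quad\text{for all }j,k.\tag{$H_p$}$$

The three estimates in [6, (11)] amount to $(H_{1+\epsilon})$: the third covers all but finitely many rows and columns, and the first two cover those. In the same way, [6, (10)] implies $(H_\eta)$ together with

$$\lim_{|j|\to\infty}|j|^{\eta}|f_{jk}|=|a_k|\ \text{ for each }k,\qquad\lim_{|k|\to\infty}|k|^{\eta}|f_{jk}|=|b_j|\ \text{ for each }j.\tag{7}$$

When $f$ is differentiable on the closed unit square, we denote the jumps of its normal derivatives by

$$\alpha(s)=D_tf(1,s)-D_tf(0,s),\qquad\beta(t)=D_sf(t,1)-D_sf(t,0).$$

**THEOREM 2.** *Assume (2), let $\lambda\to0$ and $n^2\lambda\to\infty$, and suppose that $(H_p)$ holds for some $p>1$. Then*

$$B=\sum_{|j|,|k|\le n/2}|f_{jk}|^2\frac{\lambda^2(j^2+k^2)^2}{(1+\lambda(j^2+k^2))^2}+O\big(n^{-\min(p,2)}\big).\tag{8}$$

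*If also $(H_\eta)$ and (7) hold for some $\frac12<\eta<\frac52$, then*

$$B=\lambda^{\eta-\frac12}\Big\{\Big(\sum_k|a_k|^2+\sum_j|b_j|^2\Big)\int_{-\infty}^\infty\frac{|x|^{4-2\eta}}{(1+x^2)^2}\,dx+o(1)\Big\}.\tag{9}$$

*If moreover $\eta=2$ and $f$ is $C^2$ on the closed square, then*

$$\sum_k|a_k|^2=\frac1{(2\pi)^4}\int_0^1\alpha^2,\qquad\sum_j|b_j|^2=\frac1{(2\pi)^4}\int_0^1\beta^2 .\tag{10}$$

The remainder in (8) is $o(n^{-1})$, while that of [6, (12)] contains the term $n^{-1}$. The last assertion covers the special case [6, (9)]. The factor $(2\pi)^{-4}$ is absent from [6, (14)] because the $a_k$ of [6, (9)] and [6, (10)] are normalized differently.

*Proof.* The Fourier series of $f$ converges absolutely, so $Ey_m=\sum_{l\equiv m}f_l$. Put

$$A_m=\sum_{l\equiv m,\ l\ne m}|f_l|,\qquad u_m=v_m|f_m|,\qquad d_m=\theta u_m+A_m .$$

Then $|Ey_m-f_m|\le A_m$. Since $Eg_l=c_lEy_l$ and $c_l\le1$, (5) gives

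$$|(Eg_m-f_m)+v_mf_m|\le d_m,\qquad|Eg_l|\le d_m\quad(l\equiv m,\ l\ne m).\tag{11}$$

Let $S=\sum v_l^2|f_l|^2$, summed over any set containing $Q$. We compare $B$ and $S$ class by class. By (11), their terms at $m$ differ by at most $2u_md_m+d_m^2$. At the other points of the class, at most $M-1$ of the $Eg_l$ are nonzero. These points therefore contribute to each of $B$ and $S$ an amount between $0$ and $((M-1)d_m+A_m)^2\le M^2d_m^2$. Thus

$$|B-S|\le\sum_m\big(2u_md_m+(1+M^2)d_m^2\big).\tag{12}$$

Next we bound $A_m$. For $-n/2<j\le n/2$ and an integer $q\ne0$ we have $|j+qn|\ge(|q|-\frac12)n$, so $\sum_{q\ne0}\langle j+qn\rangle^{-p}=O(n^{-p})$. Every other point of the class of $m=(j,k)$ differs from $m$ in at least one coordinate. Hence, uniformly in $m$,

$$A_m=O(n^{-p})\Big(\sum_{j'\equiv j}\langle j'\rangle^{-p}+\sum_{k'\equiv k}\langle k'\rangle^{-p}\Big).$$

The bracket is bounded, and its sum over $Q$ is $O(n)$. Consequently

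$$\max_mA_m=O(n^{-p}),\qquad\sum_mA_m^2=O(n^{1-2p}).\tag{13}$$

To prove (8) we may take $p\le2$. Since $|f_m|=O(|m|^{-p})$ for $m\ne0$,

$$\theta u_m\le4Mn^{-2}|m|^2|f_m|=O(n^{-p}).$$

So $\max d_m=O(n^{-p})$. Also $\sum(u_m+d_m)\le(2+\theta)\sum|f_l|$ is bounded. Now (12), with $S$ summed over $|j|,|k|\le n/2$, is (8).

To prove (9), sum $S$ over $\mathbb Z^2$. Put $h=\sqrt\lambda$ and $\phi(x)=x^4/(1+x^2)^2$, so that $v_l^2=\phi(h|l|)$. The sector $j\ge\max(1,|k|)$ contributes to $h^{1-2\eta}S$ exactly

$$\sum_k\int_0^\infty\mathbf 1_{\{|k|\le j\}}\;\frac{\phi(h|l|)}{(hj)^{2\eta}}\;j^{2\eta}|f_{jk}|^2\,dx,\qquad j=\lceil x/h\rceil,\quad l=(j,k).$$

For fixed $k$ and $x$ the integrand tends to $|a_k|^2x^{-2\eta}\phi(x)$, by (7). In the sector, $\phi(h|l|)\le4\min(1,(hj)^4)$, and $hj\ge x$. By $(H_\eta)$ the integrand is therefore at most $4C^2\langle k\rangle^{-2\eta}G(x)$, where

$$G(x)=1+x^{4-2\eta}\quad(x<1),\qquad G(x)=x^{-2\eta}\quad(x\ge1).$$

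This bound is summable in $k$ and integrable in $x$ because $\frac12<\eta<\frac52$, so dominated convergence applies. The sectors $-j\ge\max(1,|k|)$, $k>|j|$ and $-k>|j|$ are treated in the same way. Adding the four limits gives (9) with $S$ in place of $B$.

Replacing $p$ by $\max(p,\eta)$, we may use (13) with $p\ge\eta$. Since $\theta\to0$ and $nh\to\infty$,

$$\sum d_m^2\le2\theta^2S+O(n^{1-2\eta})=o(h^{2\eta-1}),\qquad\sum u_m^2\le S=O(h^{2\eta-1}).$$

By (12) and the Schwarz inequality, $B-S=o(h^{2\eta-1})$. This proves (9).

Finally, two integrations by parts in $t$ give

$$(2\pi j)^2f_{jk}=\alpha_k-(D_t^2f)_{jk},\qquad j\neq0,\tag{14}$$

where $\alpha_k$ is the $k$th Fourier coefficient of $\alpha$. The last term tends to zero as $|j|\to\infty$, so $|a_k|=(2\pi)^{-2}|\alpha_k|$. Parseval's relation gives the first half of (10), and the second follows by symmetry. ∎

Inequality (12) uses only the absolute convergence of the Fourier series. It therefore also yields the corollary of [6].

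**COROLLARY 1.** *Assume (2), $\lambda\to0$ and $n^2\lambda\to\infty$. If $R=\sum|l|^4|f_l|^2<\infty$, then $B=\lambda^2(R+o(1))$.*

*Proof.* By the Schwarz inequality, $\sum|f_l|<\infty$ and

$$A_m^2\le\sum_{q\in\mathbb Z^2,\ q\ne0}|m+nq|^{-4}\sum_{l\equiv m}|l|^4|f_l|^2 .$$

The first factor is $O(n^{-4})$ uniformly in $m$, so $\sum A_m^2=O(n^{-4})=o(\lambda^2)$. With $S$ summed over $\mathbb Z^2$, dominated convergence gives $S/\lambda^2=\sum w_l^2|l|^4|f_l|^2\to R$. Hence $\sum d_m^2=o(\lambda^2)$, and (12) completes the proof as before. ∎

The application in [6] is to functions of class $C^3$. For these no assumption on the Fourier coefficients is needed. We use the classical device, associated with Krylov and Lanczos, of removing jumps by subtracting polynomials.

**COROLLARY 2.** *Assume (2), $\lambda\to0$ and $n^2\lambda\to\infty$. If the periodic function $f$ is $C^3$ on the closed square, then*

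$$B=\lambda^{3/2}\Big\{\frac1{32\pi^3}\int_0^1(\alpha^2+\beta^2)+o(1)\Big\}.$$

*Proof.* Let $P(t)=t(t-1)/2$ and $\gamma=\alpha'(1)-\alpha'(0)=\beta'(1)-\beta'(0)$. On the square put

$$f^*(t,s)=P(t)\alpha(s)+\beta(t)P(s)-\gamma P(t)P(s).$$

Each of $P,\alpha,\beta$ is $C^2$ on $[0,1]$ with equal values at the ends, so its Fourier coefficients are $O(\langle j\rangle^{-2})$. Thus $f^*$ satisfies $(H_2)$. Its jumps are $\alpha$ and $\beta$, and (14) gives (7). So (9) and (10) apply to $f^*$, the integral in (9) being $\pi/2$.

The function $f-f^*$ has no jumps. By (14), its analogue in $s$, and Bessel's inequality, it satisfies the hypothesis of Corollary 1, and its integrated squared bias is $O(\lambda^2)$. Since $\sqrt B$ is a seminorm in $f$, the result follows. ∎

Balancing these expressions against (6) recovers the two rates of [6]. If $0<R<\infty$, the best order of $V+B$ is $n^{-4/3}$, attained with $\lambda$ of order $n^{-2/3}$. If $f$ is $C^3$ on the square and a jump is present, it is $n^{-6/5}$, attained with $\lambda$ of order $n^{-4/5}$.

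## REMARKS ON THE HYPOTHESES

The proofs above do not depend on these remarks, which explain why the restrictions are there.

*A cutoff is necessary.* Formula (3) holds for every $N\ge\lfloor n/2\rfloor$. Substituting it in $J$ gives the minimum value

$$\sum_{m\ne0}\frac{\lambda|y_m|^2}{\lambda+|m|^{-2}+\rho_m}.$$

Fix $n$ and $\lambda$, and let $N\to\infty$. Then $\rho_m\to\infty$, because $\sum|q|^{-2}$ diverges over $\mathbb Z^2\setminus\{0\}$. The infimum of $J$ over periodic functions is therefore zero. A function attaining it would be constant and would interpolate the data. Passing to the limit does not help: by (3) and (4), $g$ converges in $L^2$ to the constant $y_0$.

*The cutoff must be $O(n)$.* Suppose that $N/n\to\infty$ along a subsequence. The set $K$ contains $m+nq$ whenever $|q|_\infty\le N/n-\frac12$, and $|m+nq|\le2n|q|$ for $q\ne0$. Hence, for all $l\in K$ with $l\not\equiv0$,

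$$4n^2\rho_l\ge\sum_{0<|q|_\infty\le N/n-1/2}|q|^{-2}-1\longrightarrow\infty .$$

So $c_l\le(1+\mu|l|^2)^{-1}$ for some $\mu\to0$ with $n^2\mu\to\infty$, and $V=O(n^{-2}\mu^{-1})$ whatever $\lambda$ is. Taking $\lambda=n^{-2}$ on the subsequence and $\lambda=n^{-1}$ elsewhere, we get $V\to0$ although $n^2\lambda\not\to\infty$. Thus Theorem 1 fails.

*The hypothesis $p>1$ must remain in force in (9).* This is the opening hypothesis of [6, Theorem 2], and it is automatic when $\eta>1$. When $\eta\le1$ it makes the $a_k$ and $b_j$ vanish, but without it (9) is false.

To see this, choose disjoint finite sets $I_\nu$ of positive multiples of $2^\nu$ with $1\le\sum_{j\in I_\nu}1/j\le2$, and put

$$F(t,s)=\sum_{\nu\ge1}\nu^{-2}\sum_{j\in I_\nu}j^{-1}\cos2\pi jt .$$

This function is continuous, has integral zero, and has $F_{j0}=o(1/|j|)$. Its average over the grid with $n=2^\nu$ is at least $\nu^{-2}$. For $\eta\le1$, adding $F$ to $f$ preserves $(H_\eta)$ and (7), as well as [6, (10)], with the same $a_k$ and $b_j$. But it shifts $Eg_0-f_0$ by at least $\nu^{-2}$. So one of $f$ and $f+F$ has $B\ge\frac14(\log_2n)^{-4}$ for infinitely many $n$, which contradicts (9) when $\lambda=1/n$.

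## REFERENCES

[1] Cogburn, R. and Davis, H. T., Periodic splines and spectral estimation, *Ann. Statist.* 2 (1974), 1108–1126.

[2] Green, A., Balakrishnan, S. and Tibshirani, R. J., Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs, arXiv:2106.01529 (2021).

[3] Green, P. J. and Silverman, B. W., *Nonparametric Regression and Generalized Linear Models*, Chapman and Hall, London, 1994.

[4] Rice, J. and Rosenblatt, M., Integrated mean square error of a smoothing spline, *J. Approx. Th.* 33 (1981), 353–369.

[5] Rice, J. and Rosenblatt, M., Smoothing splines: regression, derivatives and deconvolution, *Ann. Statist.* 11 (1983), 141–156.

[6] Rosenblatt, M., A two-dimensional smoothing spline and a regression problem, in *Limit Theorems in Probability and Statistics* (Veszprém, 1982), Colloq. Math. Soc. János Bolyai 36, 1984.

[7] Sadhanala, V., Wang, Y.-X. and Tibshirani, R. J., Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers, arXiv:1605.08400 (2016).

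[8] Wahba, G., Smoothing noisy data with spline functions, *Numer. Math.* 24 (1975).
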